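# Trapping Without a Spectral Gap: The Sharp Network Exponent for Distributed Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the distributed stochastic approximation scheme of Tsitsiklis, Bertsekas and Athans is trapped by a given stable equilibrium, uniformly in the number $M$ of agents. Suppose that the stepsize is $\gamma/n$, the drift has growth rate $\mu$, and $n$ rounds of gossip average over about $n^\nu$ agents. If $\gamma\mu<\nu$, trapping fails with probability at most $\exp(-M^{1-\gamma\mu/\nu-o(1)})$, after a burn-in that depends on neither $M$ nor the spectral gap. The value $\nu=1/2$ works for every connected network with doubly stochastic weights bounded below. Examples on tori show that the exponent is optimal, and that for $\gamma\mu>\nu$ trapping itself can be exponentially unlikely.

## I. Introduction

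In the scheme of Tsitsiklis, Bertsekas and Athans [1], each agent averages its iterate with those of its neighbors and adds a stochastic approximation step. On a fixed network the agents reach consensus and follow an averaged ordinary differential equation (ODE) [2]. When this ODE has several attractors, a basic quantity is the *trapping probability*: the chance that iterates started in the basin of one attractor converge to it. For a single agent it was estimated in [3], [4]. Dolhare and Borkar [5] obtained a distributed version. The exponent in their bound deteriorates at least as fast as $M^{-3}$, and the bound applies only after a time that depends on the contraction factor of the gossip matrix. Network-dependent transients also occur in mean square [6] and high probability [7] analyses, while the nonconvex results of [8] concern a fixed network.

We ask whether trapping survives on a network so large that the algorithm runs for a very long time before it mixes. Tracking the ODE at every agent is then impossible. Some agents will leave the basin, and the question is whether they are pulled back or pull the others out.

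The answer is governed by a competition. With stepsize $\gamma/n$, the drift can amplify a deviation by $n^{\gamma\mu}$, while gossip dilutes it over $n^\nu$ agents. By the time $M^{1/\nu}$ at which the network mixes, the amplification is $M^{\gamma\mu/\nu}$. This suggests that the noise has to displace $M^{1-\gamma\mu/\nu}$ agents to defeat trapping. Theorem 4 proves the corresponding bound. Theorem 8 shows that displacing a Cantor set of about this many agents can indeed suffice. Thus, below the threshold, adding agents improves the trapping guarantee however poor the connectivity. Above it, adding agents can destroy trapping. The stepsize condition of [5] admits $1/n$ and $1/(n\log n)$ but not $n^{-2/3}$. Our results show that a restriction of this kind is necessary for any bound that is uniform over networks.

The closest earlier work that dispenses with the spectral gap is [9], on averaging, and [10], on convex optimization. Neither involves competing attractors. The balance between growth and spreading is reminiscent of Fujita's exponent [11], and our examples use subsolutions in the manner of [12]. The key step is to dominate the iterates by a scalar recursion that is a *convex* function of all the randomness (Lemma 3). We control that recursion by applying Maurey's inequality [13] at each time scale.

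## II. Algorithm

Agent $i\in\{1,\dots,M\}$ updates $x^i(n)\in\mathbb R^d$ by
$$x^i(n+1)=\sum_j p_{ij}(n)x^j(n)+a(n)\big(h^i(x^i(n))+\mathcal M^i(n+1)\big),\qquad n\ge n_0. \tag{2.1}$$
Let $X(n)$ have rows $x^i(n)$. Put $P(n)=[p_{ij}(n)]$, $\Phi(n,m)=P(n-1)\cdots P(m)$, $\Phi(m,m)=I$ and $\Pi=\mathbf 1\mathbf 1^T/M$. For an array $Y$ with $M$ rows, $|Y|\in\mathbb R^M$ is the vector of Euclidean norms of the rows, and $\|Y\|_1,\|Y\|_2$ are the $\ell^1,\ell^2$ norms of $|Y|$. Doubly stochastic matrices do not increase either norm.

Our assumption on the network is as follows.

**(A1)** The $P(n)$ are deterministic and doubly stochastic, $p_{ii}(n)\ge\eta>0$, and for some $K,\nu>0$,
$$|\Phi(n,m)_{ij}-1/M|\le K(n-m)^{-\nu}\qquad\text{for all } i,j \text{ and } n>m.$$

For lazy simple random walk on the torus $\mathbb Z_N^D$, the Fourier expansion bounds the left side by $N^{-D}\sum_{\xi\in\mathbb Z^D\setminus\{0\}}e^{-c(n-m)|\xi|^2/N^2}$. So (A1) holds with $\nu=D/2$ and $K$ independent of $N$. For general networks we have the following instance of Nash's argument [14].

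**Lemma 1.** *Suppose each $P(n)$ is doubly stochastic and irreducible, with positive diagonal and all nonzero entries at least $\eta$. Then (A1) holds with $\nu=1/2$ and $K=14/\eta$.*

*Proof.* Let $P$ be such a matrix, and let $v\neq0$ satisfy $\sum_i v_i=0$ and $\|v\|_1\le2$. Then
$$\|v\|_2^2-\|Pv\|_2^2=\sum_i\sum_{j<l}p_{ij}p_{il}(v_j-v_l)^2\ge\eta^2\sum_{(i,j):\,p_{ij}>0}(v_i-v_j)^2.$$
Let $m=\max_i|v_i|$. By symmetry we may assume that some entry equals $m$. Follow a simple directed path from that vertex to a nonpositive entry, stopping when the value first drops to $m/2$ or below. This takes at most $4/m$ edges, so the last sum is at least $m^3/16$ by Cauchy–Schwarz.

Since $y=\|v\|_2^2\le2m$, each multiplication decreases $y$ by at least $\eta^2y^3/128$. After $k$ multiplications, $y\le8/(\eta\sqrt k)$. The same holds for the transposes. For $n-m\ge2$, split $\Phi(n,m)=\Phi''\Phi'$ into two nearly equal halves and apply Cauchy–Schwarz to
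$$\Phi(n,m)_{ij}-1/M=\langle\Phi''^T(e_i-\mathbf 1/M),\,\Phi'(e_j-\mathbf 1/M)\rangle.$$
The case $n-m=1$ is trivial. ∎

If only the union of the graphs over each $B$ consecutive steps is strongly connected, apply the lemma to products of $B$ matrices. This gives $\nu=1/2$ with $K=K(\eta,B)$.

The remaining assumptions are these.

- **(A2)** The maps $f^1,\dots,f^M:\mathbb R^d\to\mathbb R^d$ are $L$-Lipschitz, with $|f^i(0)|\le L$. They are assigned to the nodes by a uniform random permutation $\pi$, so that $h^i=f^{\pi(i)}$. With $\bar h=M^{-1}\sum_if^i$, there are $\lambda,r,\mu>0$ such that $\langle x,\bar h(x)\rangle\le-\lambda|x|^2$ for $|x|\le r$, and for all $x$ and $i$,
$$\langle x,\bar h(x)\rangle\le\mu|x|^2,\qquad\langle x,f^i(x)\rangle\le\mu|x|^2+L|x|.$$

- **(A3)** The noise is adapted to a filtration $(\mathcal F_n)$, and $\pi$ and $X(n_0)$ are $\mathcal F_{n_0}$-measurable. Given $\mathcal F_n$, the vectors $\mathcal M^i(n+1)$ are independent over $i$, have mean zero, and satisfy $E[e^{|\mathcal M^i(n+1)|/\sigma}\mid\mathcal F_n]\le2$.

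- **(A4)** The stepsizes are positive, $\sum_n a(n)=\infty$, $\gamma:=\limsup_n na(n)<\infty$, and $a(m)\le c_0a(n)$ whenever $n/2\le m\le2n$.

The local condition in (A2) gives $\bar h(0)=0$. It holds at any linearly stable equilibrium after an affine change of coordinates. The two global conditions always hold with $\mu=L$. The random assignment, which is vacuous for identical drifts, prevents large parts of the network from having a systematically different drift. Boundedness of the iterates is not assumed.

The averaged ODE is
$$\dot z=\bar h(z). \tag{2.2}$$
Let $B_T$ be the set of initial points with $|z(T)|\le r$. Every compact subset of the basin of $0$ lies in some $B_T$. Trajectories from $B_T$ satisfy $|z(t)|\le re^{LT}$ for all $t\ge 0$, and $|z(t)|\le re^{-\lambda(t-T)}$ for $t\ge T$. Put $t(n)=\sum_{m=n_0}^{n-1}a(m)$.

## III. Preliminaries

In this section and the next, assume $\gamma\mu<\nu$. Fix $\theta\in(\gamma\mu/\nu,1)$, $T>0$, $\Delta\in(0,r/2]$ and $z(0)\in B_T$. We may assume $\lambda\le\mu$. Choose $\vartheta\in(\gamma\mu/\nu,\theta)$. Then choose $p\in(1,3/2]$ and $\kappa>p\mu$, close enough to $1$ and $\mu$ that
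$$\kappa\gamma<\nu\vartheta,\qquad 1/p-\vartheta\ge1-\theta. \tag{3.1}$$
Let $\kappa'=(\kappa+p\mu)/2$.

We shall choose small constants $\rho,\varepsilon,\delta$, in that order, and then take $n_0$ large. These choices, and all constants below, depend only on $\theta,T,\Delta,d$, the sequence $a(\cdot)$, and the constants in (A1)–(A3). In particular they do not depend on $M$. In this section $C$ is also independent of $\rho$ and $\varepsilon$, while $C_\varepsilon$ may depend on both.

Define
$$n_{k+1}=n_k+\lceil\varepsilon n_k\rceil,\qquad\tau_k=t(n_{k+1})-t(n_k),\qquad\Phi_k=\Phi(n_{k+1},n_k).$$
For large $n_0$, (A4) gives
$$\tau_k\le C\varepsilon,\qquad a(m)/\tau_k\le c_0/(n_{k+1}-n_k)\quad\text{for } n_k\le m<n_{k+1}. \tag{3.2}$$

Take a finite $\varepsilon$-net of the ball $\{|y|\le1/\varepsilon\}$. Let $\zeta$ be the array whose $i$th row $\zeta^i$ lists the values of $h^i-\bar h$ on this net. Then $\sum_i\zeta^i=0$ and $|\zeta^i|\le C_\varepsilon$.

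Within block $k$, write $n=n_k$, $n'=n_{k+1}$, $\tau=\tau_k$, and set
$$Z(m)=\sum_{l=n}^{m-1}a(l)\Phi(m,l+1)\mathcal M(l+1),\qquad n\le m\le n'.$$
Call $m\in[n,n')$ *early* if $n'-m-1\ge\varepsilon(n'-n)$. By (3.2), the other indices have total stepsize at most $2c_0\varepsilon\tau$ when $n_0$ is large. The effect of the randomness on the block is measured by the vector
$$s_k=\frac1\tau\Big(|Z(n')|+\sum_{m=n}^{n'-1}a(m)\Phi(n',m)|Z(m)|+\Big|\sum_{m\text{ early}}a(m)\Phi(n',m+1)\zeta\Big|\Big). \tag{3.3}$$

Finally, let $\psi(s)=(1+s^2)^{p/2}-1$ for $s\ge0$. This function is convex and increasing, and
$$\psi(s)\le\min(s^2,s^p),\qquad\psi(ts)\le t^2\psi(s)\quad\text{for } t\ge1. \tag{3.4}$$

The next lemma compares one block of the algorithm with a reference motion $z\to z'$, in either of two cases:

(a) $z=z(t(n))$, $z'=z(t(n'))$, and $g\equiv L$;

(b) $z=z'=0$, with $g(t)=-\lambda$ for $t\le r$ and $g(t)=\mu$ for $t>r$.

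**Lemma 2.** *Fix $i$. Let $y=(\Phi_kX(n))^i$, $\xi=y-z$, $V=|\xi|^p$ and $\bar V=\sum_j(\Phi_k)_{ij}|x^j(n)-z|^p$. If $\varepsilon$ is small, then in both cases, with $\varepsilon_1=C\varepsilon^{p-1}$,*
$$|x^i(n')-z'|^p\le\tfrac12(\bar V+V)+p\tau g(|\xi|)V+\tau\varepsilon_1(1+\bar V)+C_\varepsilon\psi(s_k^i). \tag{3.5}$$

*Proof.* Write $s=s_k^i$ and define
$$G(m)=\sum_j\Phi(n',m)_{ij}|x^j(m)-y|,\qquad G=G(n),\qquad S=\sum_{m=n}^{n'-1}a(m)G(m).$$
By Jensen's inequality, $V\le\bar V$ and $G\le2\bar V^{1/p}$. The bound on the diagonal in (A1) gives $\Phi(n',m+1)\le\eta^{-1}\Phi(n',m)$ entrywise.

Iterate (2.1) from $n$ to $m$, subtract $y$, take row norms and apply $\Phi(n',m)$. This yields
$$G(m)\le G+L\tau(1+|y|)+(L/\eta)S+(\Phi(n',m)|Z(m)|)^i.$$
Multiply by $a(m)$ and sum. Since $L\tau/\eta\le1/2$ for small $\varepsilon$, we get $S\le C\tau(G+\tau(1+|\xi|)+s)$.

Let $H=\tau^{-1}\sum_ma(m)\sum_j\Phi(n',m+1)_{ij}h^j(y)$. This is a convex combination of the $h^j(y)$. We have
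$$|x^i(n')-y-\tau H|\le(L/\eta)S+\tau s,\qquad |z'-z-\tau\bar h(z)|\le C\tau^2.$$
Therefore
$$x^i(n')-z'=\xi+\tau(H-\bar h(z))+\mathrm{err},\qquad|\mathrm{err}|\le C\tau\big(G+\varepsilon(1+|\xi|)+s\big). \tag{3.6}$$

We claim that
$$\langle\xi,H-\bar h(z)\rangle\le g(|\xi|)|\xi|^2+|\xi|\big(C\varepsilon(1+|\xi|)+s\big). \tag{3.7}$$
Suppose first that $|y|\le1/\varepsilon$. For the early indices, replace $y$ by the nearest point of the net. For the others, use $|h^j(y)-\bar h(y)|\le2L(1+|y|)$. This gives $|H-\bar h(y)|\le C\varepsilon(1+|\xi|)+s$. Since $\langle\xi,\bar h(y)-\bar h(z)\rangle\le g(|\xi|)|\xi|^2$, (3.7) follows.

If $|y|>1/\varepsilon$, then $1\le C\varepsilon(1+|\xi|)$. In case (a), use $|H-\bar h(z)|\le L|\xi|+C$. In case (b), use $\langle y,H\rangle\le\mu|y|^2+L|y|$ and $1/\varepsilon>r$. This proves the claim.

The gradient of $|\cdot|^p$ is $(p-1)$-Hölder, so $|\xi+v|^p\le|\xi|^p+p|\xi|^{p-2}\langle\xi,v\rangle+C|v|^p$. By (3.6), the increment $v=x^i(n')-z'-\xi$ satisfies $|v|\le C\tau(1+\bar V^{1/p}+s)$. Hence
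$$|x^i(n')-z'|^p\le V+p\tau g(|\xi|)V+C\tau|\xi|^{p-1}(G+s)+C\tau\varepsilon^{p-1}(1+\bar V+s^p). \tag{3.8}$$

The disagreement $G$ need not be small. We absorb it into the gap $\bar V-V$. For $0<t\le1/2$ and any $\xi'$,
$$|\xi|^{p-1}|\xi'-\xi|\le t|\xi|^p+\frac Ct\Big(|\xi'|^p-|\xi|^p-p|\xi|^{p-2}\langle\xi,\xi'-\xi\rangle\Big). \tag{3.9}$$
To see this, scale so that $|\xi|=1$. The bracket is a nonnegative convex function of $\xi'$ that vanishes at $\xi$. The Hessian of $|\cdot|^p$ is uniformly positive on $\{1/2\le|x|\le3/2\}$, so the bracket is at least $ct^2$ when $|\xi'-\xi|=t$. By convexity it is at least $ct|\xi'-\xi|$ when $|\xi'-\xi|\ge t$. For $|\xi'-\xi|\le t$, (3.9) is immediate.

Average (3.9) over $\xi'=x^j(n)-z$ with weights $(\Phi_k)_{ij}$, taking $t=\sqrt\varepsilon$. The linear term cancels, leaving
$$|\xi|^{p-1}G\le\sqrt\varepsilon\,V+C\varepsilon^{-1/2}(\bar V-V).$$
By (3.2), the resulting coefficient of $\bar V-V$ in (3.8) is at most $C\sqrt\varepsilon\le1/2$. Finally, $|\xi|^{p-1}s\le\varepsilon V+C_\varepsilon s^p$, and any term $C_\varepsilon s^p$ is at most $\varepsilon+C'_\varepsilon\psi(s)$. Since $\sqrt\varepsilon\le\varepsilon^{p-1}$, (3.5) follows. ∎

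For a constant $C_1$, define vectors in $\mathbb R_+^M$ by $u_0=0$ and
$$w_k=\Phi_ku_k,\qquad b_k=C_1\psi(s_k),\qquad u_{k+1}=w_k+\kappa\tau_k(w_k-1)_++b_k. \tag{3.10}$$
Functions act entrywise. In this recursion, mass grows only where its local average exceeds $1$.

**Lemma 3.** *For all small $\rho$, all sufficiently small $\varepsilon$ and $\delta$, and a suitable $C_1$, the following holds. If $\max_i|x^i(n_0)-z(0)|\le\delta$, then*
$$|x^i(n_k)-z(t(n_k))|^p\le3\rho(1+u_k^i)\qquad\text{for all } i,k.$$

*Proof.* Take $\rho$ so small that $\kappa'(V-4\rho)\ge p\mu V$ for all $V\ge r^p$. Choose $T'$ such that $|z(t)|^p\le\rho/4$ for $t\ge T'$. Let $k'$ be the first index with $t(n_{k'})\ge T'$. Then $t(n_{k'})\le T'+1$.

For $k<k'$ we use case (a). With $L'=2L+1$, the right side of (3.5) is at most $(1+L'\tau)\bar V+\tau\varepsilon_1+C_\varepsilon\psi(s_k^i)$. Since $u_{k+1}\ge\Phi_ku_k+b_k$, induction gives, for $k\le k'$,
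$$|x^i(n_k)-z(t(n_k))|^p\le e^{L't(n_k)}\big(\delta^p+\varepsilon_1t(n_k)+(C_\varepsilon/C_1)u_k^i\big).$$
Choose $\varepsilon,\delta$ small and then $C_1$ large, so that this is at most $(\rho/4)(1+u_k^i)$. In particular, at $k=k'$,
$$|x^i(n_k)|^p\le\rho(1+u_k^i)\qquad\text{for all } i. \tag{3.11}$$

For $k\ge k'$ we use case (b). By the choice of $\rho$,
$$pg(|\xi|)V\le\varphi(V):=\max\{-\lambda V,\ \kappa'(V-4\rho)\}.$$
The function $\varphi$ is $\kappa'$-Lipschitz and $\tau\kappa'\le1/2$. Thus $\frac12(\bar V+V)+\tau\varphi(V)\le\bar V+\tau\varphi(\bar V)$.

Take $\varepsilon$ small enough that $\varepsilon_1(1+\rho)\le\lambda\rho$ and $\varepsilon_1\le\kappa-\kappa'$. Then
$$\varphi(\bar V)+\varepsilon_1(1+\bar V)\le\lambda(\rho-\bar V)_++\kappa(\bar V-2\rho)_+.$$
Indeed, the first affine branch of the left side has slope in $[-\lambda,0]$ and is nonpositive at $\rho$. The second has slope in $[0,\kappa]$ and is nonpositive at $2\rho$. Consequently
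$$|x^i(n_{k+1})|^p\le\max(\bar V,\rho)+\kappa\tau_k(\bar V-2\rho)_++C_\varepsilon\psi(s_k^i).$$
If (3.11) holds at $k$, then $\bar V\le\rho(1+w_k^i)$. So (3.11) holds at $k+1$, provided $C_1\ge C_\varepsilon/\rho$. The lemma follows from $|x-z|^p\le2|x|^p+2|z|^p$. ∎

We can now state the main result.

**Theorem 4.** *Assume (A1)–(A4) and $\gamma\mu<\nu$. Fix $\theta\in(\gamma\mu/\nu,1)$, $T>0$ and $\Delta>0$. There are $n_*,\delta,c,\beta>0$, depending only on $\theta,T,\Delta,d,a(\cdot)$ and the constants $\eta,K,\nu,L,\lambda,r,\mu,\sigma$, with the following property. For every $M\ge1$, $n_0\ge n_*$ and $z(0)\in B_T$, if $\max_i|x^i(n_0)-z(0)|\le\delta$ almost surely, then*
$$P\Big(\sup_{n\ge n_0}\frac1M\sum_i|x^i(n)-z(t(n))|\le\Delta\ \text{ and }\ x^i(n)\to0\text{ for every }i\Big)\ge1-2e^{-c\,n_0^\beta M^{1-\theta}}.$$
*If the drifts are identical, one can take $\beta=1$.*

By Lemma 1, any $\theta\in(2\gamma\mu,1)$ works simultaneously for all networks covered by that lemma. For $a(n)=1/(n\log n)$ we have $\gamma=0$, so every $\theta\in(0,1)$ works, whatever the value of $\mu$. Shifting the stepsize sequence by $n_*$ gives a guarantee from time zero, with one schedule for networks of all sizes.

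## IV. Proof of the Main Result

We may assume $\Delta\le r/2$. Let $N_0$ be the supremum, over all blocks and all $m$ in each block, of $M^{-1}\|Z(m)\|_1$. Write $\bar u_k$ and $\bar b_k$ for the averages of the entries of $u_k$ and $b_k$. We first show that the event in the theorem holds almost surely on
$$\mathcal B=\{\bar u_k\le1/2\text{ for all }k,\ \ N_0\le\varepsilon\}.$$

For $n_k\le m\le n_{k+1}$, put $\mathcal E(m)=M^{-1}\sum_i|x^i(m)-z(t(n_k))|$. On $\mathcal B$, Lemma 3 gives $\mathcal E(n_k)\le(5\rho)^{1/p}$. Also, (2.1) gives
$$\mathcal E(m)\le\mathcal E(n_k)+\varepsilon+\sum_{l=n_k}^{m-1}a(l)(C+L\mathcal E(l)).$$
By Gronwall's inequality, the average tracking error is at most $C(\rho^{1/p}+\varepsilon)$ at all times. Here $C$ is independent of $\rho$ and $\varepsilon$, so we can fix them to make this at most $\Delta$. From now on, constants may depend on $\rho$ and $\varepsilon$.

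In particular, $X(n)$ is bounded on $\mathcal B$. The series $\sum_na(n)\mathcal M(n+1)$ converges almost surely. Hence $X(n)-\Phi(n,n-\ell)X(n-\ell)\to0$ for each fixed $\ell$. Letting $\ell\to\infty$ and using (A1) gives $X(n)-\Pi X(n)\to0$. Now
$$y(n)=\frac1M\sum_i\Big(x^i(n)+\sum_{m\ge n}a(m)\mathcal M^i(m+1)\Big)$$
satisfies $y(n+1)=y(n)+a(n)(\bar h(y(n))+o(1))$, and eventually $|y(n)|\le r$. Therefore $|y(n+1)|^2\le(1-2\lambda a(n))|y(n)|^2+o(a(n))$. It follows that $y(n)\to0$, and so $x^i(n)\to0$ for every $i$.

It remains to bound $P(\mathcal B^c)$. We begin by expressing the random assignment through martingale differences. For $1\le l<M$, set
$$Y_l=\zeta^l-\frac1{M-l+1}\sum_{j\ge l}\zeta^j,\qquad v_l=e_l-\frac1{M-l}\sum_{j>l}e_j.$$
The $Y_l$ are bounded martingale differences as $\pi(1),\pi(2),\dots$ are revealed. The mean of $\{\zeta^j:j\ge l\}$ is $0$ for $l=1$, and changes by $-Y_l/(M-l)$ from $l$ to $l+1$. Thus
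$$\zeta=\sum_lv_lY_l^T. \tag{4.1}$$
The vectors $v_l$ are orthogonal to each other and to $\mathbf 1$, with $\|v_l\|_1=2$ and $\|v_l\|_2^2\le2$.

Fix a finite horizon $n_{\bar k}$. List the $Y_l$, followed by the $\mathcal M^i(n)$ up to the horizon, ordered first by $n$ and then by $i$. By (A3), this is a martingale difference sequence with uniformly bounded conditional exponential moments. Let $\omega$ be the vector of all its coordinates, divided by the constant in Lemma 11 of the Appendix. That lemma gives
$$EF(\omega)\le EF(\Lambda)\qquad\text{for every convex } F\ge0, \tag{4.2}$$
where $\Lambda$ has independent coordinates with density $\frac12e^{-|t|}$.

Through (3.3), (3.10) and (4.1), we regard $s_k,b_k,u_k,w_k$ and $N_0$ (restricted to the horizon) as deterministic functions of $\omega$. Each $s_k^i$ is a seminorm, and so is $N_0$. Thus $b_k^i,u_k^i,w_k^i$ are convex, nonnegative and zero at the origin. In particular they are nondecreasing along rays from the origin.

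Let $W$ be the cost function defined in the Appendix. Put
$$q_k=n_k^{-1}+\min(1,Mn_k^{-\nu}).$$
If the drifts are identical, we omit $\zeta$, the $Y_l$, and the second term of $q_k$.

**Lemma 5.** *For every $\omega$, with $x=W(\omega)/(Mn_0)$,*
$$\|b_k(\omega)\|_1\le C\big(q_kW(\omega)+(q_kW(\omega))^p\big),\qquad N_0(\omega)\le C(\sqrt x+x). \tag{4.3}$$
*Moreover,*
$$Eb_k^i(4\Lambda)\le C(n_k^{-1}+n_k^{-\nu}),\qquad EN_0(\Lambda)^4\le C/n_0. \tag{4.4}$$

*Proof.* By (3.2) and Cauchy–Schwarz, in block $k$,
$$\|Z(m)\|_1/\tau_k\le Cn_k^{-1}\|\omega\|_1,\qquad\|Z(m)\|_2/\tau_k\le Cn_k^{-1/2}\|\omega\|_2. \tag{4.5}$$
By (4.1), $\Pi\zeta=0$ and $\|\zeta\|_j\le C\|\omega\|_j$ for $j=1,2$. For early $m$ we have $n_{k+1}-m-1\ge\varepsilon^2n_k$. So by (A1), the absolute row and column sums of $\Phi(n_{k+1},m+1)-\Pi$ are at most $C\min(1,Mn_k^{-\nu})$. This also bounds its operator norm for $\|\cdot\|_1$ and $\|\cdot\|_2$. Altogether,
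$$\|s_k(\omega)\|_1\le Cq_k\|\omega\|_1,\qquad\|s_k(\omega)\|_2^2\le Cq_k\|\omega\|_2^2.$$

Split $\omega=\omega'+\omega''$, where $\omega'$ contains the coordinates of modulus at most $4$. Then $\|\omega'\|_2^2\le36W(\omega)$ and $\|\omega''\|_1\le9W(\omega)$. Convexity and (3.4) give
$$\psi(s_k^i(\omega))\le2s_k^i(\omega')^2+2s_k^i(\omega'')^p.$$
Summing over $i$ proves the first bound in (4.3). The same splitting and (4.5) prove the second.

Under $\Lambda$, each coordinate of $Z^i(m)/\tau_k$ is a linear form whose squared coefficients sum to at most $C/n_k$. Its second and fourth moments are therefore at most $C/n_k$ and $C/n_k^2$. For early $m$, orthogonality of the $v_l$ bounds the second moment of row $i$ of $\Phi(n_{k+1},m+1)\zeta$ by
$$C\sum_j(\Phi(n_{k+1},m+1)_{ij}-1/M)^2\le Cn_k^{-\nu}.$$
Minkowski's inequality and $\psi(s)\le s^2$ now give the first bound in (4.4). For the second, sum the fourth moments of $M^{-1}\|Z(m)\|_1$ over all blocks and all $m$. ∎

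Let $k_M$ be the first index with $K(n_{k+1}-n_k)^{-\nu}\le1/M$. The entries of $\Phi_k$ are at most $Cn_k^{-\nu}$ for $k<k_M$, and at most $2/M$ for $k\ge k_M$. If $k_M>0$, then $n_{k_M}^\nu\le CM$. Take $\bar k>k_M$ and define the convex function
$$F=\bar u_{k_M}+\sum_{k_M\le k<\bar k}\bar b_k+\frac{N_0}{2\varepsilon}.$$

If $F\le1/2$, the inequalities defining $\mathcal B$ hold up to the horizon. Indeed, $\bar u_k$ is nondecreasing in $k$. For $k\ge k_M$, the bound $\bar u_k\le1/2$ implies $w_k\le1$, and hence $\bar u_{k+1}=\bar u_k+\bar b_k$.

By (3.1), $\kappa a(m)\le\nu\vartheta/m$ for $m\ge n_0$ when $n_0$ is large. Since $\|u_{k+1}\|_1\le(1+\kappa\tau_k)\|u_k\|_1+\|b_k\|_1$, we obtain
$$\|u_k\|_1\le C\sum_{l<k}(n_k/n_l)^{\nu\vartheta}\|b_l\|_1. \tag{4.6}$$
We shall use repeatedly that $\sum_kn_k^{-s}\le C_sn_0^{-s}$ for $s>0$.

Let $\beta=\min(1,\nu\vartheta)$, or $\beta=1$ for identical drifts. The next lemma is the source of the exponent.

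**Lemma 6.** *There is $c>0$ such that $W(\omega)\le c\,n_0^\beta M^{1-\theta}$ implies $F(2\omega)\le1/2$.*

*Proof.* Put $\Gamma_l=\max\{1,(Mn_l^{-\nu})^\vartheta\}$. By (4.6),
$$F-\frac{N_0}{2\varepsilon}\le\frac CM\sum_l\Gamma_l\|b_l\|_1.$$
Now $\Gamma_lq_l\le M^\vartheta n_l^{-1}+(Mn_l^{-\nu})^\vartheta$, with the last term absent for identical drifts. Thus $\sum_l\Gamma_lq_l\le CM^\vartheta n_0^{-\beta}$. Since $W(2\omega)\le4W(\omega)$, (3.1) gives
$$y:=W(2\omega)\sum_l\Gamma_lq_l\le CcM^{1/p}.$$
Using (4.3) and $\Gamma_l\ge1$, we get, for $c\le1$,
$$F(2\omega)\le C(y+y^p)/M+C\sqrt c\le C'\sqrt c.$$
Take $c$ small. ∎

Lemma 6 handles noise of small total cost. Typical noise has a far larger cost, and it does push some agents above the threshold in (3.10). The next lemma shows that these excursions do not accumulate.

**Lemma 7.** *If $n_0$ is large, then $EF(2\Lambda)\le1/4$, uniformly in $M$ and $\bar k$.*

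*Proof.* Let $\alpha_k=n_k^{-\nu(1-\vartheta)/2}$, and take $n_0$ so large that $\sum_k\alpha_k\le1/2$. Define $\varsigma_0=4$ and $\varsigma_{k+1}=(1-\alpha_k)\varsigma_k$. Then $2\le\varsigma_k\le4$. We estimate
$$m_k=\max_iEu_k^i(\varsigma_k\Lambda),\qquad k\le k_M.$$

For $k<k_M$, the entries of $\Phi_k$ are at most $Cn_k^{-\nu}$. Combining this with (3.4), (4.3), (4.6) and $q_l\le2$ gives, for every $\xi$ and $t\ge1$,
$$w_k^i(t\xi)\le Ct^2\alpha_k^2\big(W(\xi)+W(\xi)^p\big). \tag{4.7}$$

Suppose $m_k\le1/2$ and fix $i$. By Markov's inequality, the closed set $A=\{y:w_k^i(\varsigma_ky)\le1\}$ satisfies $P(\Lambda\in A)\ge1/2$. Write $\Lambda=y+\xi$, with $y\in A$ and $W(\xi)=d_A(\Lambda)$ in the notation of the Appendix. Then
$$\varsigma_{k+1}\Lambda=(1-\alpha_k)\,\varsigma_ky+\alpha_k\,(\varsigma_{k+1}\xi/\alpha_k).$$
Convexity and (4.7) imply
$$w_k^i(\varsigma_{k+1}\Lambda)\le1+C\alpha_k\big(d_A(\Lambda)+d_A(\Lambda)^p\big).$$
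By Theorem 10, $Ee^{d_A(\Lambda)}\le2$. Therefore $E(w_k^i(\varsigma_{k+1}\Lambda)-1)_+\le C\alpha_k$.

Monotonicity along rays gives $Ew_k^i(\varsigma_{k+1}\Lambda)\le m_k$. So (3.10) and (4.4) yield
$$m_{k+1}\le m_k+C(\alpha_k+n_k^{-1}+n_k^{-\nu}).$$
The sum of these increments over all $k$ tends to $0$ as $n_0\to\infty$, uniformly in $M$. Since $m_0=0$, the hypothesis $m_k\le1/2$ propagates, and $m_{k_M}\to0$ uniformly. This controls $E\bar u_{k_M}(2\Lambda)$. The expectations of the other terms of $F(2\Lambda)$ tend to $0$ by (4.4). ∎

Now let $A=\{y:F(2y)\le1/2\}$. This set is closed and convex, and $P(\Lambda\in A)\ge1/2$ by Lemma 7. Hence $d_A$ is convex, and (4.2) together with Theorem 10 gives
$$Ee^{d_A(\omega)}\le Ee^{d_A(\Lambda)}\le2.$$
If $d_A(\omega)\le cn_0^\beta M^{1-\theta}$, choose a minimizer $y\in A$. By convexity and Lemma 6,
$$F(\omega)\le\tfrac12F(2y)+\tfrac12F(2(\omega-y))\le\tfrac12.$$
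Thus $P(F(\omega)>1/2)\le2\exp(-cn_0^\beta M^{1-\theta})$. Letting $\bar k\to\infty$ gives the same bound for $P(\mathcal B^c)$. This proves Theorem 4. ∎

## V. Sharpness

Let $P$ be simple random walk on $\mathbb Z_N^D$ with holding probability $1/2$, so that $M=N^D$ and $\nu=D/2$. Take $d=1$. For $\mu>0$ and $0<r\le\min(1/4,1/(4\mu))$, define
$$f(u)=\mu\min\{\max(-u,\,u-4r),\ 4-4r-u\},\qquad h(x)=f(x+r)+\mu r.$$
The drift $h$ is $\mu$-Lipschitz and equals $-\mu x$ for $x\le r$. It has stable zeros at $0$ and $4-4r$, and an unstable zero at $2r$.

Give every agent this drift and the noise $\mathcal M^i(n)=B^i(n)-\mu r$, where the $B^i(n)$ are independent Bernoulli variables with mean $\mu r$. Then (A2) and (A3) hold with $L=\lambda=\mu$ and $\sigma=2$. Start all agents at $0$, at any time $n_0$ such that $\mu a(n)\le1/2$ for $n\ge n_0$. Let $\mathcal T$ be the event that all agents converge to $0$.

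**Theorem 8.**

*(i) Let $a(n)=\gamma/n$ with $0<\gamma\mu\le\nu$, and let $0<\theta<\gamma\mu/\nu$. There is $r>0$ such that, for every $n_0$ as above and some $C<\infty$ independent of $N$,*
$$P(\mathcal T^c)\ge e^{-CM^{1-\theta}}.$$

*(ii) Let $a(n)=\gamma/n$ with $\gamma\mu>\nu$, or let $a(n)=\gamma n^{-\chi}$ with $\gamma>0$ and $1/2<\chi<1$. There is $r>0$ such that, for every $n_0$ as above, some $c>0$ and all large $N$,*
$$P(\mathcal T)\le e^{-cM}.$$

So neither the threshold nor the exponent of $M$ in Theorem 4 can be improved under its hypotheses. Taking $D=1$ shows that the universal threshold $\gamma\mu=1/2$ is sharp.

For the proof, extend $U=x+r$ periodically to $\mathbb Z^D$. It satisfies
$$U(n+1)=PU(n)+a(n)\big(f(U(n))+B(n+1)\big).$$
The map $U\mapsto PU+a(n)f(U)$ preserves order and fixes $0$. Hence $U\ge0$.

Given $\bar A\ge2$, set $\alpha=1/\bar A$ and take $r\le\alpha^2/4$. Then $f(\alpha)\ge0$. If $U\ge\alpha$ everywhere at some time, this persists and $\mathcal T$ fails.

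**Lemma 9.** *There is $c_D\in(0,1)$, depending only on $D$, with the following property. Fix an integer $R\ge2$, and let $\ell$ be large in terms of $R$ and $D$. Suppose that $n\ge n_0$ and*
$$(R\ell)^2/2\le n'-n\le(R\ell)^2,\qquad A:=\prod_{m=n}^{n'-1}(1+\mu a(m))\le\bar A.$$
*Let $Q$ be a cube of side $R\ell$. Let $S\subset Q$ be a union of $J$ disjoint cubes of side $\ell$, where $c_DAJ\ge2R^D$. If $U(n)\ge\alpha$ on $S$, then $U(n')\ge\alpha$ on $Q$.*

*Proof.* Let $y(n)=\alpha\mathbf 1_S$ and $y(m+1)=(P+\mu a(m)I)y(m)$. Let $A(m)$ be the product of the factors of $A$ with indices below $m$. Then $0\le y(m)\le\alpha A(m)\le1$. The function $\tilde y(m)=y(m)-4r(A(m)-1)$ satisfies
$$\tilde y(m+1)=P\tilde y(m)+a(m)\mu(\tilde y(m)-4r).$$
Since $f(u)\ge\mu(u-4r)$ for $u\le2$, order preservation gives $U(m)\ge\tilde y(m)$.

The value $y^i(n')/(\alpha A)$ is the probability that a walk started at $i$ ends in $S$. This walk has $n'-n$ independent symmetric steps, and each step moves with probability in $[1/3,1/2]$. Its covariance, divided by $(R\ell)^2$, is a multiple of the identity between $1/(6D)$ and $1/(2D)$.

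Let $2c_D$ be the minimum of the corresponding centered Gaussian densities on $[-1,1]^D$. The central limit theorem holds uniformly over such walks and over rectangles. So for large $\ell$ and any $i\in Q$, each of the $J$ cubes has probability at least $c_DR^{-D}$. Therefore $y(n')\ge2\alpha$ on $Q$, and $\tilde y(n')\ge2\alpha-4r\bar A\ge\alpha$ there. ∎

*Proof of Theorem 8.* We first describe how the noise creates a seed. Let $m_0$ satisfy $t(m_0)\ge2$. Suppose that $B^j(m)=1$ for all $n_0<m\le m_0$ and all $j$ within distance $m_0$ of $i$. Then $U^i(m_0)$ equals the value at $m_0$ of the spatially constant solution
$$u(m+1)=u(m)+a(m)(f(u(m))+1),\qquad u(n_0)=r.$$
Since $f+1\ge1/2$ on $[0,2]$, this solution reaches $\alpha$ by time $m_0$, and it stays at or above $\alpha$. Thus we can ensure $U(m_0)\ge\alpha$ on any set $S$ by prescribing at most $C(m_0)|S|$ Bernoulli variables to equal $1$.

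Suppose $a(n)=\gamma/n$. Set
$$\ell_j=R^j\ell_0,\qquad m_j=\ell_j^2,\qquad\bar A=2R^{2\gamma\mu},\qquad J=\lceil4R^{D-2\gamma\mu}/c_D\rceil.$$
For large $\ell_0$, the product $A$ over each interval $[m_j,m_{j+1})$ lies between $R^{2\gamma\mu}/2$ and $\bar A$. So Lemma 9 applies on every such interval.

In case (i), choose $R$ so large that $J\le R^{D(1-\theta)}$. This is possible because $D\theta<2\gamma\mu$ and $\theta<1$. The choice fixes $\alpha$ and $r$ independently of $n_0$. Let $j^*$ be the first index with $\ell_{j^*}\ge N$.

Start from a cube of side $\ell_{j^*}$, divide it into $R^D$ equal cubes, and retain $J$ of them. Repeat inside each retained cube down to side $\ell_0$. The resulting Cantor set has $J^{j^*}\ell_0^D\le CM^{1-\theta}$ sites. Its projection to the torus is seeded with probability at least $e^{-CM^{1-\theta}}$. On that event, Lemma 9, applied level by level, gives $U(m_{j^*})\ge\alpha$ everywhere. This proves (i).

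If $\gamma\mu>\nu$, choose $R$ so large that $J=1$. A single seeded cube of side $\ell_0$ then makes $\mathcal T$ fail. For large $N$, the torus contains at least $cM$ such cubes whose seeding events involve disjoint sets of variables. Each event has a fixed positive probability, so $P(\mathcal T)\le e^{-c'M}$.

Finally, let $a(n)=\gamma n^{-\chi}$. Take $R=2$, $J=1$, $A_0=2^{D+1}/c_D$ and $\bar A=2A_0$. Starting from a large $m_0$, let $m_{j+1}$ be the first time at which the product over $[m_j,m_{j+1})$ is at least $A_0$. That product is at most $\bar A$, and
$$m_{j+1}-m_j\sim\frac{\log A_0}{\gamma\mu}\,m_j^\chi=o(m_j).$$
Thus $\ell_j=\lceil\sqrt{m_{j+1}-m_j}/2\rceil$ tends to infinity and satisfies $\ell_{j+1}\le2\ell_j$. By Lemma 9, a cube of side $\ell_j$ on which $U(m_j)\ge\alpha$ produces a cube of side $\ell_{j+1}$ on which $U(m_{j+1})\ge\alpha$. Again one seed suffices, and (ii) follows as before. ∎

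The seeding argument applies for every $\gamma>0$. It shows that, with probability tending to $1$ as $M\to\infty$, some agent passes the unstable zero $2r$. So the average over agents in Theorem 4 cannot be replaced by a maximum, even though every agent ultimately converges.

## VI. Future Directions

Our exponent is sharp over the class of drifts with a given growth rate. For a particular drift the threshold may be larger, and determining it is open. So is trapping at the critical value $\gamma\mu=\nu$.

Theorem 4 concerns equilibria and deterministic doubly stochastic weights, whereas the fixed-network bound of [5] allows general compact attractors and row-stochastic weights. For an attractor such as a limit cycle, distant parts of the network may fall out of phase, and the convex comparison would have to be replaced. Random polling raises a different difficulty, since (A1) then fails in rare regions of a large network.

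## Appendix

Let $W(x)=\sum_lW_0(x_l)$, where $W_0(t)=t^2/36$ for $|t|\le4$ and $W_0(t)=\frac29(|t|-2)$ otherwise. This function is convex and coercive. For a nonempty closed set $A$, put
$$d_A(x)=\min_{y\in A}W(x-y).$$
If $A$ is convex, so is $d_A$. Let $\Lambda$ have independent coordinates with density $\frac12e^{-|t|}$.

**Theorem 10** (Maurey [13]; see also [15, Theorem 2.5]). *For every bounded measurable $\phi$,*
$$E\exp\Big(\inf_y\{\phi(y)+W(\Lambda-y)\}\Big)\cdot Ee^{-\phi(\Lambda)}\le1.$$
*In particular, taking $\phi=t\mathbf 1_{A^c}$ and letting $t\to\infty$, we have $Ee^{d_A(\Lambda)}\le1/P(\Lambda\in A)$.*

The following is a standard convex comparison in the spirit of [16]. We include a proof.

**Lemma 11.** *Let $\xi_1,\dots,\xi_n$ be martingale differences of dimension at most $\ell$. Suppose that the conditional expectation of $e^{|\xi_k|/\sigma'}$ given the past is at most $2$ for each $k$. Let $\omega$ list the coordinates of the vectors $\xi_k/(4\ell\sigma')$. Then $EF(\omega)\le EF(\Lambda)$ for every convex $F\ge0$.*

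*Proof.* Consider first a single scalar $\xi$, with an independent copy $\xi'$. The function $\phi(t)=\frac12(F(t)+F(-t))$ is convex and nondecreasing for $t\ge0$. Since $P(|\xi|>\sigma't)\le2e^{-t}$, the variable $|\xi|$ is stochastically dominated by $\sigma'(1+|\Lambda|)$. Also $E|\Lambda|=1$. Repeated use of convexity gives
$$EF(\xi)\le E\phi(|\xi-\xi'|)\le E\phi(2|\xi|)\le E\phi\big(2\sigma'(1+|\Lambda|)\big)\le E\phi(4\sigma'|\Lambda|)=EF(4\sigma'\Lambda).$$

For a single vector, pad with zeros so that $\xi\in\mathbb R^\ell$, and denote its coordinates by $\xi^{(l)}$. Then
$$EF(\xi)\le\frac1\ell\sum_lEF(\ell\xi^{(l)}e_l)\le\frac1\ell\sum_lEF(4\ell\sigma'\Lambda_le_l)\le EF(4\ell\sigma'\Lambda).$$

For a sequence, apply this conditionally to replace $\xi_n$, then $\xi_{n-1}$, and so on. Averaging over the independent variables already inserted preserves convexity in the remaining ones. ∎

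## References

[1] J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Automat. Control*, 31, 1986.

[2] A. S. Mathkar and V. S. Borkar, "Nonlinear gossip," *SIAM J. Control Optim.*, 54, 2016.

[3] V. S. Borkar, "On the lock-in probability of stochastic approximation," *Combin. Probab. Comput.*, 11, 2002.

[4] G. Thoppe and V. S. Borkar, "A concentration bound for stochastic approximation via Alekseev's formula," *Stochastic Systems*, 9, 2019.

[5] H. Dolhare and V. Borkar, "A concentration bound for distributed stochastic approximation," arXiv preprint, October 2022.

[6] S. Pu, A. Olshevsky and I. C. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," *IEEE Trans. Automat. Control*, 67, 2022.

[7] A. Armacki, H. Cai and A. H. Sayed, "High-probability convergence in decentralized stochastic optimization with gradient tracking," arXiv:2605.00281, 2026.

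[8] B. Swenson, R. Murray, H. V. Poor and S. Kar, "Distributed stochastic gradient descent: nonconvexity, nonsmoothness, and convergence to local minima," *J. Mach. Learn. Res.*, 23, 2022.

[9] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, 2, 2020.

[10] T. Vogels, H. Hendrikx and M. Jaggi, "Beyond spectral gap: the role of the topology in decentralized learning," *NeurIPS*, 2022.

[11] H. Fujita, "On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$," *J. Fac. Sci. Univ. Tokyo Sect. I*, 13, 1966.

[12] D. G. Aronson and H. F. Weinberger, "Multidimensional nonlinear diffusion arising in population genetics," *Adv. Math.*, 30, 1978.

[13] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1, 1991.

[14] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 80, 1958.

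[15] R. Latała and J. O. Wojtaszczyk, "On the infimum convolution inequality," *Studia Math.*, 189, 2008; arXiv:0801.4036.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 58, 1963.
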